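# Sharp bounds on the number of reversals of neuronal excitability under glutamate excess in a neuro-glial mass model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the neuro-glial mass model of Garnier, Vidal and Benali, extracellular glutamate moves the excitability threshold, which is located at a saddle-node on invariant circle (SNIC) bifurcation. Their analysis lists two possible extrema of this threshold as a function of the glutamate feedback. We determine how far this description holds. For fixed GABA feedback and a non-degenerate saddle-node, we prove that the threshold has at most four extrema, and at most two when the normalized gain of the direct excitatory feedback does not exceed $2+\sqrt3$. We then construct systems with four extrema, for which we prove that the SNIC exists. With the standard sigmoid and excitatory synapse, the other neural parameters being free, the two-extrema description holds for gains $G\le G_c$ and fails just above, where $G_c\approx42.96$ is given by explicit equations. The original study uses $G=40$. The constant $2+\sqrt3$ is optimal if the baseline firing threshold may be any real number. Finally, with a slowly varying glutamate feedback and a weak GABA feedback, a single reuptake deficiency can produce three spiking episodes separated by remissions in the fully coupled model. The examples are perturbative, with slow inhibition and small oscillations.

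**Keywords:** Neural mass model, Neuro-glial interactions, Excitability threshold, SNIC bifurcation, Sharp bounds, Singular perturbations

**AMS classification:** 34C23, 34C37, 34C45, 34E15, 92C20.

## 1 Introduction

When astrocytes fail to clear glutamate, both pyramidal cells and inhibitory interneurons become easier to excite. The net effect on a cortical population can have either sign, and this sign can change while glutamate accumulates. The number of such changes determines how complicated the response to a single deficiency can be.

Neural mass models make this question precise. The bifurcations of the Jansen–Rit model [11] were computed in [10, 15], and those of its extension with a direct excitatory feedback of gain $G$ in [9]. Spiking starts when the input crosses a value $p_{\rm SNIC}$. Garnier, Vidal and Benali [8] coupled the extended model to the glial compartment of [2] and studied $p_{\rm SNIC}$ as a function of the glutamate feedback $v_1$. Later work has examined rhythms and state switching in other neuron–astrocyte population models [1, 3, 13]. To our knowledge, [8] remains the only analytical study of the shape of $p_{\rm SNIC}(v_1)$.

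Proposition 4.1 of [8] (arXiv numbering) assumes that the SNIC exists and is non-degenerate for every $v_1$ in the feedback range. It lists two possible extrema of $p_{\rm SNIC}$, a minimum followed by a maximum. This list underlies the classification of the responses into reduced activity, transient hyperexcitability and permanent hyperexcitability. It is obtained by solving a quadratic equation in which the position of the saddle-node is held fixed. That position moves with $v_1$, so the same root can be met several times, and the argument does not bound the number of extrema.

We show that the exact maximum is four, and we locate the gain at which the bound two first fails. Let $\gamma$ be the normalized direct gain and $\theta$ the normalized baseline firing threshold. We give a parametric formula for an increasing function $\Gamma:\mathbb R\to(2+\sqrt3,4)$ with the following properties.

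- There are at most two extrema if $\gamma\le2+\sqrt3$, or if $\theta\le4$ and $\gamma\le\Gamma(\theta)$.
- For every $\theta$, and every $\gamma$ slightly larger than $\Gamma(\theta)$, four extrema occur on an open set of the remaining parameters. These examples satisfy all the assumptions of [8, Proposition 4.1].

The standard value is $\theta=3.36$, so both statements apply to it. The additional extrema require the direct feedback: they cannot occur in the Jansen–Rit case $G=0$.

The upper bounds come from a zero count. For the examples we must also prove that a SNIC exists in a six-dimensional system, a property observed numerically in [8, 9, 10, 15]. We use the familiar idea that such loops appear near degenerate nilpotent singularities [4], together with a slow manifold reduction [7] and a shooting argument. The passage from thresholds to spiking episodes is the slow crossing of a SNIC known from parabolic bursting [5].

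Section 2 presents the model and two classical tools. Section 3 contains the upper bounds and Section 4 the matching examples. Section 5 treats the fully coupled model, and Section 6 discusses the scope of the results.

## 2 Neuro-glial mass model: equations and excitability threshold

### 2.1 Neural compartment and glial feedback

Let $\sigma(x)=1/(1+e^{-x})$ and ${\rm sigm}(x,w)=2e_0\,\sigma(r(x-w))$. In [8], the outputs of the main pyramidal population P, the secondary population P′ and the interneurons I satisfy

$$
\begin{aligned}
\ddot x_0&=Aa\,{\rm sigm}(x_1+Gx_0-x_2,\;v_0+v_2-\rho v_1)-2a\dot x_0-a^2x_0,\\
\ddot x_1&=AaC_2\,{\rm sigm}(C_1x_0,\;v_0)-2a\dot x_1-a^2x_1+Aa\,p,\\
\ddot x_2&=BbC_4\,{\rm sigm}(C_3x_0,\;v_0-v_1)-2b\dot x_2-b^2x_2 .
\end{aligned}\tag{1}
$$

Here $v_1\in[0,m_{\rm Glui}]$ is the glutamate feedback and $v_2$ is the GABA feedback. The ratio $\rho=m_{\rm Glup}/m_{\rm Glui}$ compares the sensitivities of P and I to glutamate. We take the input $p$ constant. As in the analysis of [8], $v_1$ and $v_2$ are parameters, except in Section 5.

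By the *standard constants* we mean the values

$$A=3.25\ {\rm mV},\quad a=100\ {\rm s^{-1}},\quad e_0=2.5\ {\rm s^{-1}},\quad r=0.56\ {\rm mV^{-1}},\quad v_0=6\ {\rm mV}.$$

Put $k_0=2e_0Ar/a$ and

$$(\gamma,c_1,\beta,c_3)=k_0\,(G,C_1,C_2,C_3),\qquad \kappa=\frac{2e_0BrC_4}{b},\qquad \varepsilon=\frac ba,\qquad\theta=rv_0,$$

$$v=rv_1,\qquad m=r\,m_{\rm Glui},\qquad q=r\Big(\frac{Ap}{a}-v_0-v_2\Big).$$

With $y=rx_0/k_0$, $x_E=r(x_1-Ap/a)$, $x_I=rx_2$ and $D=a^{-1}d/dt$, system (1) becomes

$$
\begin{aligned}
(1+D)^2y&=\sigma(q+\rho v+\gamma y+x_E-x_I),\\
(1+D)^2x_E&=E(y):=\beta\,\sigma(c_1y-\theta),\\
(1+D/\varepsilon)^2x_I&=I(y,v):=\kappa\,\sigma(c_3y+v-\theta).
\end{aligned}\tag{2}
$$

We allow all $\beta,\kappa,c_1,c_3,\varepsilon,\rho,m>0$, $\gamma\ge0$ and $\theta\in\mathbb R$. The standard constants give $\theta=3.36$ and $\gamma=0.091\,G$, and leave the other parameters free.

### 2.2 Singular points and excitability threshold

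Let $L(y)=\ln\frac{y}{1-y}$. The singular points of (2) correspond to the solutions $y\in(0,1)$ of

$$q=g(y,v):=L(y)-\gamma y-E(y)+I(y,v)-\rho v .$$

Their eigenvalues are the roots of the polynomial $(1+\lambda)^2(1+\lambda/\varepsilon)^2\mathcal D(\lambda)$, where

$$\mathcal D(\lambda)=L'(y)(1+\lambda)^2-\gamma-\frac{E'(y)}{(1+\lambda)^2}+\frac{I_y(y,v)}{(1+\lambda/\varepsilon)^2},\qquad \mathcal D(0)=g_y .\tag{3}$$

A *fold branch* is a continuous function $Y:[0,m]\to(0,1)$ such that $g_y(Y(v),v)=0$ and $g_{yy}(Y(v),v)<0$. It is smooth by the implicit function theorem. Its *threshold* is

$$\Pi(v)=g(Y(v),v).$$

The assumptions of [8, Proposition 4.1] provide a fold branch with

$$p_{\rm SNIC}=\frac aA\Big(v_0+v_2+\frac1r\,\Pi(rv_1)\Big).$$

Thus, for fixed $v_2$, the extrema of $p_{\rm SNIC}$ are those of $\Pi$. By an *extremum* we always mean a local extremum in $(0,m)$.

A vector field has a *SNIC* at a singular point if the following hold. Zero is a simple eigenvalue, the other eigenvalues have negative real parts, and the quadratic coefficient on the center manifold is nonzero. Moreover, the unique orbit leaving the point returns to it, outside the strong stable manifold.

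Our upper bounds concern all fold branches. Our examples have, for each $v$, the following stronger property.

**(S)** The function $g_y(\cdot,v)$ has exactly two zeros, both simple, and $Y(v)$ is the smaller one. Every singular point with $y<Y(v)$ is asymptotically stable. For $q=\Pi(v)$, system (2) has a SNIC at $y=Y(v)$.

### 2.3 Two classical tools

Besides the center manifold theorem with parameters [12], we use the following results.

**(T1) Slow manifolds** [7]. Consider $\dot{\mathbf a}=\delta f_1(\mathbf a,\mathbf b,\delta)$, $\dot{\mathbf b}=M\mathbf b+\delta f_2(\mathbf a,\mathbf b,\delta)$. Assume that the eigenvalues of the constant matrix $M$ have negative real parts and that $f_1,f_2$ are sufficiently smooth, possibly with further parameters in a compact set. Over any closed ball, and for small $\delta$, there is a locally invariant graph $\mathbf b=\delta f_3(\mathbf a,\delta)$ of any prescribed finite smoothness. It contains the nearby singular points, and their eigenvalues transverse to it have negative real parts.

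**(T2) Perturbation of a SNIC** ([14, Chapter 12], [12, Chapter 7], with [6]). A SNIC loop has arbitrarily small compact neighborhoods $\mathcal N$ with the following property. Every sufficiently $C^3$-close vector field points strictly into $\mathcal N$ and has an invariant circle, which depends continuously on the field and attracts $\mathcal N$ uniformly. There are three cases:

- if $\mathcal N$ contains no singular point, the circle is a stable limit cycle;
- if $\mathcal N$ contains a non-hyperbolic singular point, the circle is again a SNIC loop;
- otherwise the circle consists of a saddle, a stable node and two orbits from the saddle to the node.

## 3 Upper bounds on the number of reversals

An extremum of the threshold occurs when the effects of glutamate on the two populations cancel. We first show that this happens at the solutions of one scalar equation which does not involve $v$. Set

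$$\varphi(y)=L'(y)-E'(y),\qquad \bar\gamma=\gamma-c_3\rho,\qquad u(v)=c_3Y(v)+v-\theta .$$

The function $\varphi$ tends to $+\infty$ at $0$ and $1$. The inequality $u\le0$ means that the interneurons fire at no more than half of their maximal rate at the fold.

**Proposition 3.1.** *Let $Y$ be a fold branch, and let $n$ be the number of solutions of $\varphi(y)=\bar\gamma$ in $(0,1)$.*

1. *The set $\{u\le0\}$ is empty or an interval $[0,v^\circ]$, on which $\Pi'$ is strictly increasing. Outside this set, $Y'<0$.*
2. *$\Pi$ has at most $n$ critical points.*
3. *If $\Pi$ has $n\ge1$ extrema, the first one is a minimum.*

*Proof.* The fold equation reads $\varphi(Y)-\gamma+c_3\kappa\sigma'(u)=0$. Hence

$$\Pi'=\kappa\sigma'(u)-\rho=\frac{\bar\gamma-\varphi(Y)}{c_3},\qquad Y'=\frac{c_3\kappa\,\sigma''(u)}{|g_{yy}|},\qquad u'=1+c_3Y'.\tag{4}$$

Where $u\le0$ we have $\sigma''(u)\ge0$, so $Y'\ge0$ and $u'\ge1$. Where $u>0$ we have $Y'<0$. This proves item 1, and shows that $Y(v^\circ)=\max Y$ when $v^\circ$ exists.

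By (4), distinct critical points with $u>0$ give distinct solutions of $\varphi=\bar\gamma$. There is at most one critical point with $u\le0$. If there is one, then $\Pi'(v^\circ)\ge0$, and at $v^\circ$ we have

$$\varphi(Y)\le\bar\gamma,\qquad \varphi'(Y)=g_{yy}-c_3^2\kappa\sigma''(u)<0 .$$

So $\varphi=\bar\gamma$ has a solution larger than $\max Y$, and at most $n-1$ critical points have $u>0$. This proves item 2.

Suppose that there are $n$ extrema and that the first, at $v_a$, is a maximum. By item 1, $u(v_a)>0$. The extrema therefore give $n$ distinct solutions in $(0,Y(v_a)]$. Just before $v_a$ we have $Y>Y(v_a)$ and $\varphi(Y)<\bar\gamma$. This yields a further solution, a contradiction. ∎

We now study $\varphi$. Assume first that $c_1>2\theta$, and put $\theta^+=\max(\theta,0)$ and $\Omega=(\theta^+/c_1,\,1/2)$. The signs of $L''$ and $E''$ show that $\varphi'<0$ to the left of $\Omega$ and $\varphi'>0$ on $[1/2,1)$. On $\Omega$ both $L''$ and $E''$ are negative, so $\varphi'$ has the sign of

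$$\Lambda=\ln(E''/L'').$$

Write $\zeta=1-2y$ and $T=\tanh\frac{c_1y-\theta}{2}$. Both lie in $(0,1)$ on $\Omega$, and

$$L'=\frac4{1-\zeta^2},\qquad L''=-\frac{16\zeta}{(1-\zeta^2)^2},\qquad E''=-c_1TE',\qquad T'=\frac{c_1}2(1-T^2).$$

It follows that

$$\Lambda'=c_1\psi(T)+\chi(\zeta),\qquad \psi(T)=\frac{1-3T^2}{2T}>-1,\qquad \chi(\zeta)=\frac2\zeta+\frac{8\zeta}{1-\zeta^2}>8 .\tag{5}$$

The function $\psi$ is convex and decreasing, $T$ is concave in $y$ on $\Omega$, and $\chi''>0$. Therefore

$$\Lambda'''>0\quad\text{on }\Omega.\tag{6}$$

Moreover, $\Lambda'$ does not depend on $\beta$ and tends to $+\infty$ at both ends of $\Omega$. Finally, define

$$Q(y,c_1)=L'-\frac{|L''|}{c_1T}.$$

The logarithmic derivative of $|L''|/T$ is $-\Lambda'-c_1T$, so

$$Q_y=\frac{|L''|}{c_1T}\,\Lambda'.\tag{7}$$

**Proposition 3.2.** *For each $\theta\in\mathbb R$ there is a unique $c_1^*>2\theta^+$ for which $\min_\Omega\Lambda'=0$. Let $y^*$ be the minimizer and set $\Gamma(\theta)=Q(y^*,c_1^*)$.*

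1. *We have $c_1^*>8$. The function $\Lambda'$ takes a negative value if and only if $c_1>c_1^*$, and then $\Lambda'(y^*)<0$.*
2. *$\Gamma$ is an increasing bijection from $\mathbb R$ onto $(2+\sqrt3,4)$. Its graph is parametrized by $\omega\in(\sqrt3-1,1)$ through*

$$\Gamma=\frac{12}{(2-\omega)(2+\omega^2)},\qquad \theta=\frac{2T\omega}{\zeta(1+\zeta)}-\ln\frac{1+T}{1-T},\tag{8}$$

*where $\zeta=\sqrt{(1-\omega^2)/3}$ and $T=\sqrt{(2-\omega)(1+\omega)/(3\omega)}$.*

*Proof.* By (6), $\min\Lambda'$ is continuous in $c_1$. It is positive for $c_1$ close to $2\theta^+$. Indeed, if $\theta>0$, then $T$ is uniformly small and $\psi>0$; if $\theta\le0$, we use $\Lambda'>8-c_1$. It is negative for large $c_1$, as one sees at $y=1/4$.

If $\Lambda'(y)\le0$, then $\psi(T)<0$. Increasing $c_1$ increases $T$ and therefore strictly decreases $\Lambda'(y)$. This proves existence, uniqueness and, with (5), item 1.

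The pair $(y^*,c_1^*)$ is characterized by $\Lambda'=\Lambda''=0$, that is,

$$c_1\frac{3T^2-1}{2T}=\frac{2(1+3\zeta^2)}{\zeta(1-\zeta^2)},\qquad c_1^2\,\frac{(1+3T^2)(1-T^2)}{4T^2}=\frac{4(1-6\zeta^2-3\zeta^4)}{\zeta^2(1-\zeta^2)^2}.$$

The first equation forces $3T^2>1$. The second forces $\zeta^2<2/\sqrt3-1$, so $\omega=\sqrt{1-3\zeta^2}$ lies in $(\sqrt3-1,1)$. Divide the second equation by the square of the first and add $1/3$ to both sides. We obtain

$$\frac1{(3T^2-1)^2}=\frac{1-3\zeta^2}{(1+3\zeta^2)^2},\qquad\text{hence}\qquad 3T^2-1=\frac{2-\omega^2}{\omega}.$$

This gives the stated value of $T$, then $c_1^*=4T\omega/(\zeta(1-\zeta^2))$, and then $\theta$ from the definition of $T$. Furthermore,

$$Q=\frac4{1-\zeta^2}\Big(1-\frac{\zeta^2}{T^2\omega}\Big)=\frac{12}{2+\omega^2}\cdot\frac1{2-\omega}.$$

Conversely, each $\omega\in(\sqrt3-1,1)$ yields a solution of the two equations. Thus $\omega\mapsto\theta$ is a continuous bijection onto $\mathbb R$. It is increasing because $\theta\to+\infty$ as $\omega\to1$. Lastly, $(2-\omega)(2+\omega^2)$ is decreasing, and the values of $\Gamma$ at the two endpoints are $2+\sqrt3$ and $4$. ∎

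We can now state the main upper bound.

**Proposition 3.3.** *The threshold of any fold branch has at most four critical points. It has at most two if*

$$\gamma-c_3\rho\le2+\sqrt3,\qquad\text{or if}\qquad\theta\le4\ \text{ and }\ \gamma-c_3\rho\le\Gamma(\theta).$$

*Under either condition, if there are two extrema, they are a minimum followed by a maximum.*

*Proof.* By Proposition 3.1 it suffices to bound $n$. If $c_1=2\theta$, then $\varphi'$ has the sign of $y-1/2$ and $n\le2$. The substitution $(y,\theta)\mapsto(1-y,c_1-\theta)$ preserves $\varphi$ and exchanges the cases $c_1<2\theta$ and $c_1>2\theta$.

Assume $c_1>2\theta$. By (6), $\varphi'$ has at most three zeros, so $n\le4$. We claim that

$$n\ge3\quad\Longrightarrow\quad c_1>8\ \text{ and }\ \bar\gamma>\Gamma(\theta).\tag{9}$$

If $c_1\le c_1^*$, then $\Lambda$ is strictly increasing, $\varphi'$ has one zero and $n\le2$. So $n\ge3$ implies $c_1>c_1^*>8$. Since $\Gamma<4$, we may assume $\bar\gamma<4$.

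The function $\mathcal R=(L'-\bar\gamma)/E'$ is then positive, tends to $+\infty$ at $0$ and $1$, and takes the value $1$ at least three times. It has at least three critical points. Indeed, Rolle's theorem gives two, and if there were no other, $\mathcal R$ would decrease, increase and then decrease up to $y=1$. Now

$$E'\,\mathcal R'=L''+c_1T\,(L'-\bar\gamma).$$

The two terms on the right can cancel only in $\Omega$. Hence $Q(\cdot,c_1)=\bar\gamma$ has three solutions in $\Omega$.

By (6) and (7), these solutions are separated by the two zeros $y_-<y_+$ of $\Lambda'$, and $Q$ decreases on $[y_-,y_+]$. Thus $\bar\gamma>Q(y_+,c_1)$. Since $\Lambda'(y^*)<0$, we have $y_+>y^*$. The function $Q$ increases with $c_1$, and $Q(\cdot,c_1^*)$ increases with $y$. Therefore

$$\bar\gamma>Q(y_+,c_1)>Q(y_+,c_1^*)>Q(y^*,c_1^*)=\Gamma(\theta),$$

which proves (9).

If $c_1<2\theta$, the symmetry gives $n\le4$. If moreover $n\ge3$, then (9) gives $\bar\gamma>\Gamma(c_1-\theta)>2+\sqrt3$ and $2\theta>c_1>8$. Both conditions of the proposition then fail. ∎

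**Corollary 3.1.** *Along a fold branch, and for each $q$, the set $\{v:\Pi(v)<q\}$ where the input exceeds the threshold has at most three connected components.*

*Proof.* Consecutive components are separated by a maximum of $\Pi$. Among at most four alternating extrema there are at most two maxima. ∎

**Remark 3.1.** The values tabulated in [8] give $\gamma=3.64$, $c_1=12.285$, $\beta=9.828$, $c_3=3.07125$ and $m=0.56$. For $y\ge0.9$ we have $L'>11$ and $E'<1$, so $g_y>0$. Every fold branch thus satisfies $u<0.9\,c_3+m-\theta<0$, and $\Pi$ is strictly convex by Proposition 3.1. For these values the three shapes described in [8] are the only ones.

## 4 A SNIC threshold with four reversals

We now show that Proposition 3.3 is sharp. We first place a SNIC at a point where $\varphi$ has a minimum of order four. We then split this minimum while keeping the SNIC.

Fix $\theta$ and write $\Gamma=\Gamma(\theta)$. Take $c_1=c_1^*$, and choose $\beta=\beta^*$ so that $\Lambda(y^*)=0$. By (6), $\Lambda$ is strictly increasing and has a zero of order exactly three at $y^*$. Consequently there are $\alpha,\alpha_0>0$ such that

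$$\varphi(y^*+x)-\Gamma=5\alpha x^4+O(x^5),\qquad \varphi(y^*+x)-\Gamma\ge\alpha_0x^4\quad\text{for }0<y^*+x<1 .\tag{10}$$

We also set

$$\tau=(L'+E')(y^*),\qquad d=-\frac{(L''+E'')(y^*)}{\tau}>0,\qquad \bar c=\frac{\theta^+}{y^*},\qquad k=\frac{\bar c^{\,2}}{12}.$$

### 4.1 A planar limit system

**Proposition 4.1.** *For every sufficiently large $U$ there is $\mu>0$ such that the system*

$$\dot\xi=\eta,\qquad \dot\eta=\tfrac23(d\,\xi-\mu)\,\eta-V'(\xi),\qquad V'(\xi)=\tfrac13\xi^2\Big(\frac\alpha\tau\xi^3-k\xi-U\Big)\tag{11}$$

*has a SNIC at the origin.*

*Proof.* Normalize $V(0)=0$, and put $d_1=2d/3$ and $\nu=\mu/d$. For large $U$, $V'$ has a single nonzero root $\xi_1>0$, and $V$ has a single positive root $\xi_2>\xi_1$. Both are of order $U^{1/3}$, while $V''(\xi_1)$ is of order $U^{4/3}$. So we may assume that the eigenvalues at $(\xi_1,0)$ are non-real for all $\nu\in(0,\xi_2]$.

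The eigenvalues at the origin are $0$ and $-d_1\nu$. On the center manifold, $\dot\xi\sim U\xi^2/(3d_1\nu)$. The outgoing separatrix therefore enters $\{\xi>0,\eta>0\}$. The strong stable manifold is tangent to $\eta=-d_1\nu\xi$, and the nearby orbits below it converge to the origin.

Follow the separatrix forward, and follow the strong stable branch in $\{\xi>0\}$ backward. They are graphs $\eta=\eta_+(\xi)$ and $\eta=-\eta_-(\xi)$, with $\eta_\pm>0$, over maximal intervals $(0,X_\pm)$. The energies $\mathcal E_\pm=\eta_\pm^2/2+V$ vanish at $0$ and satisfy

$$\mathcal E_\pm'=\pm d_1(\xi-\nu)\eta_\pm,\qquad \eta_\pm'=\pm d_1(\xi-\nu)-V'/\eta_\pm .\tag{12}$$

The functions $\eta_\pm$ cannot reach zero in $(0,\xi_1)$, where $V'<0$. They cannot reach zero at $\xi_1$, because orbits rotate around $(\xi_1,0)$. Beyond $\xi_1$, (12) gives $\eta_\pm=O(\xi^2)$ and $\mathcal E_\pm=O(\xi^4)$, whereas $\mathcal E_\pm\ge V$ and $V$ grows like $\xi^6$. Hence $\xi_1<X_\pm<\infty$. Both orbits cross the axis transversally, so $X_\pm$ are continuous in $\nu$. Note that $V(X_\pm)=\mathcal E_\pm(X_\pm)$.

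For $\nu=\xi_2$, the energy $\mathcal E_+$ is negative and $\mathcal E_-$ is positive as long as $0<\xi\le\xi_2$. Hence $X_+<\xi_2<X_-$.

Now let $\nu\to0$. The maximum $\bar\eta$ of $\eta_\pm$ on $[0,\nu]$ satisfies $\bar\eta^2/2\le|V(\nu)|+d_1\nu^2\bar\eta$, so $\mathcal E_\pm(\nu)\to0$. On $[\nu,\xi_1]$, (12) gives $\eta_+\ge d_1(\xi-\nu)^2/2$. Thus, for small $\nu$,

$$V(X_+)\ge\mathcal E_+(\xi_1)\ge\mathcal E_+(\nu)+\tfrac18d_1^2(\xi_1-\nu)^4>0 .$$

The energy $\mathcal E_-$ decreases beyond $\nu$. If $\mathcal E_-(\xi_1)\ge0$, then $\eta_-\ge\sqrt{-2V}$ on $[\nu,\xi_1]$, and so

$$0\le\mathcal E_-(\xi_1)\le\mathcal E_-(\nu)-d_1\int_\nu^{\xi_1}(\xi-\nu)\sqrt{-2V}\,d\xi .$$

This is false for small $\nu$. Hence $V(X_-)<0$, and $X_-<\xi_2<X_+$ for small $\nu$.

Starting from such a small value, let $\nu_*$ be the first value at which $X_+=X_-$. For $\nu$ slightly less than $\nu_*$, the separatrix crosses the axis just to the right of the strong stable branch. It follows that branch from below into a small neighborhood of the origin. It therefore converges to the origin outside the strong stable manifold. ∎

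### 4.2 Existence of the SNIC in the neural mass model

Fix $U$ and $\mu$ as in Proposition 4.1, with $U$ so large that $V''$ has exactly two real zeros, both simple. For small $\delta>0$, define $c_3>\bar c$ by

$$c_3\tanh(u_0/2)=2U\delta,\qquad u_0=c_3y^*-\theta>0 .$$

The left side increases from $0$ as $c_3$ increases from $\bar c$. So $c_3$ is well defined and tends to $\bar c$ as $\delta\to0$. Then set

$$\varepsilon=\delta^2,\qquad K=\tau\delta^2(1-\mu\delta),\qquad\gamma=\Gamma+K,\qquad\kappa=\frac K{c_3\sigma'(u_0)} .\tag{13}$$

**Proposition 4.2.** *For all sufficiently small $\delta$, these parameters have property (S) at $v=0$, with fold at $y^*$. Property (S) persists under small changes of $v$ and of the parameters.*

*Proof.* Take $v=0$ and $q=g(y^*,0)$, and write $x=y-y^*$. We have $\sigma''(u)/\sigma'(u)=-\tanh(u/2)$ and $\sigma'''(0)/\sigma'(0)=-1/2$. Taylor's formula therefore gives

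$$I(y^*+x,0)-I(y^*,0)=K\big(x-U\delta x^2+x^3\Psi(x,c_3)\big),\tag{14}$$

where $\Psi$ is smooth, including at $c_3=0$, and $\Psi(0,\bar c)=-k$.

*Step 1: the curve of singular points.* By (10) and (14), $g_y(y^*,0)=0$ and

$$g_y\ge\alpha_0x^4-C\delta^2(\delta|x|+x^2),$$

with $C$ independent of $\delta$. All zeros of $g_y$ thus satisfy $x=O(\delta)$. Moreover, $\delta^{-4}g_y(y^*+\delta\xi,0)\to3\tau V''(\xi)$ in $C^1$ on compact sets. Hence $g_y$ has exactly two zeros, both simple, and $y^*$ is the smaller one.

*Step 2: stability of the lower branch.* We first check that $L''+E''<0$ on $(0,y^*]$. This is clear on $\Omega$, which settles the case $\theta\le0$. If $\theta>0$, the global maximum of $|E''|$ is attained at the point $\hat y$ where $T=1/\sqrt3$. This point lies in $\Omega$ to the left of $y^*$, so $\Lambda(\hat y)<0$. For $y\le\theta/c_1$ we obtain

$$|E''(y)|\le|E''(\hat y)|<|L''(\hat y)|<|L''(y)|,$$

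as required.

The logarithmic derivative of $L'+E'$ tends to $-\infty$ at $0$. It is therefore at most some $-d_0<0$ on $(0,y^*]$, and $L'+E'\ge\tau e^{d_0(y^*-y)}$ there. Concavity of $\ln\sigma'$ gives $I_y\le Ke^{2U\delta(y^*-y)}$. Since $K<\varepsilon\tau$, for small $\delta$ we get

$$I_y<\varepsilon\,(L'+E')\quad\text{on }(0,y^*].\tag{15}$$

For real $w\ne0$, (3), (15) and $\varepsilon<1$ imply

$$\frac{\operatorname{Im}\mathcal D(iw)}{2w}=L'+\frac{E'}{(1+w^2)^2}-\frac{I_y/\varepsilon}{(1+w^2/\varepsilon^2)^2}>0 .$$

Also $\mathcal D(0)=g_y>0$ for $y<y^*$. So no eigenvalue meets the imaginary axis along the lower branch. As $y\to0$ the eigenvalues tend to $-1$ and $-\varepsilon$. The whole lower branch is therefore stable.

*Step 3: reduction of the excitatory variables.* Let $\tilde x_I=x_I-I(y^*,0)$ and $j=Kx-\tilde x_I$. The first two equations of (2) become

$$(1+D)^2y=\sigma(q^*+\Gamma y+x_E+j),\qquad(1+D)^2x_E=E(y),\tag{16}$$

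where $q^*=L(y^*)-\Gamma y^*-E(y^*)$. This system does not depend on $\delta$.

Regard $j$ as a parameter for the moment. The singular points of (16) are given by

$$j=\Phi(x):=\int_0^x\big(\varphi(y^*+x')-\Gamma\big)\,dx'=\alpha x^5+O(x^6).$$

Their eigenvalues satisfy

$$L'(1+\lambda)^2-\Gamma-E'(1+\lambda)^{-2}=0.\tag{17}$$

At $x=0$ we have $\Gamma=L'-E'$, and the roots are $0$, $-2$ and $-1\pm i\sqrt{E'/L'}$. Hence there is a local center manifold $(Dy,x_E,Dx_E)=H(x,j)$, of any prescribed finite smoothness.

On this manifold $Dx=H_1(x,j)$, and $H_1$ vanishes on the curve $j=\Phi(x)$. So $H_1=(j-\Phi(x))\,\Sigma(x,j)$ for a smooth function $\Sigma$. Along that curve the small eigenvalue is $\lambda=-\Phi'\Sigma=O(x^4)$. Expanding (17) gives $\Phi'+2(L'+E')\lambda+O(\lambda^2)=0$. Dividing by $\Phi'$, we find $2(L'+E')\,\Sigma(x,\Phi(x))=1+O(x^4)$. Thus

$$H_1(x,j)=\frac{j-\Phi(x)}{2\tau}\,\big(1+d\,x+O(x^2+|j|)\big).\tag{18}$$

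Now let $j$ vary as it does in (2), and put $z=(Dy,x_E,Dx_E)-H(x,j)$. The set $z=0$ is invariant for constant $j$. We therefore have the exact equations

$$Dx=H_1(x,j)+z_1,\qquad Dz=M(x,j,z)\,z-\partial_jH\;Dj,\tag{19}$$

where the eigenvalues of $M(0)$ are the three stable roots above.

*Step 4: reduction to the plane.* In this step a prime denotes differentiation with respect to $s=\delta^2at$. Rescale by

$$x=\delta\xi,\qquad j=2\tau\delta^4J_1,\qquad\tilde x_I'=K\delta^2J_2,\qquad z=\delta^5Z .$$

From (14), (18), (19) and the third equation of (2) we get

$$
\begin{aligned}
\xi'&=\delta\,\Xi,\qquad\text{where}\quad \Xi=J_1+\delta\Big(d\,\xi J_1-\frac{\alpha}{2\tau}\xi^5+Z_1\Big)+O(\delta^2),\\
J_1'&=\tfrac12(1-\mu\delta)(\Xi-J_2),\\
J_2'&=\frac{2J_1}{1-\mu\delta}-2J_2-\delta\big(U\xi^2-\Psi(\delta\xi,c_3)\xi^3\big),\\
\delta^2Z'&=M(0)Z+O(\delta).
\end{aligned}
$$

We treat $c_3$ as an independent parameter near $\bar c$. The right sides are then smooth in all variables and in $(\delta,c_3)$, to any fixed order on compact sets.

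Put $\Delta=J_1-J_2$ and $\eta=(4J_1-J_2)/3$, so that $J_1=\eta-\Delta/3$. Then

$$
\begin{aligned}
\Delta'&=-\tfrac32\Delta+O(\delta),\\
3\eta'&=\delta\Big[2(d\,\xi-\mu)J_1-2\mu\Delta+2Z_1+U\xi^2-\Psi(0,c_3)\xi^3-\frac\alpha\tau\xi^5\Big]+O(\delta^2).
\end{aligned}
$$

Apply (T1) in the time $at$, with fast variable $Z$. This gives an invariant graph $Z=O(\delta)$. Apply (T1) to the restricted system in the time $s$, with fast variable $\Delta$. This gives an invariant surface $\Delta=O(\delta)$ over a disk in the $(\xi,\eta)$-plane. We choose the disk to contain the loop of Proposition 4.1 in its interior.

In the time $\delta s$, the vector field on this surface converges in $C^3$ to (11) as $\delta\to0$. The singular point $y=y^*$ lies on the surface, at the origin. It has a zero eigenvalue by (3). This eigenvalue belongs to the surface, since the four transverse ones have negative real parts.

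By (T2), the field on the surface has a SNIC. Its separatrix returns at a non-exponential rate, so it lies outside the strong stable manifold of the full system. Thus (2) has a SNIC.

*Step 5: persistence.* Since $L'\to+\infty$ at $0$ and $1$, the conclusion of Step 1 and the strict inequality (15) up to the fold are open conditions. The SNIC persists at the perturbed fold by (T2). ∎

### 4.3 Splitting the flat point

**Proposition 4.3.** *Let $\theta\in\mathbb R$, and let $\gamma>\Gamma(\theta)$ be sufficiently close to $\Gamma(\theta)$. For a nonempty open set of parameters $(\beta,\kappa,c_1,c_3,\varepsilon,\rho,m)$, there is a fold branch such that:*

1. *property (S) holds for every $v\in[0,m]$;*
2. *$\Pi$ has exactly four extrema, in the order minimum, maximum, minimum, maximum;*
3. *for some $q_0$, the function $\Pi-q_0$ has five simple zeros, is positive at $0$ and is negative at $m$.*

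*Proof.* The quantity $K$ in (13) takes all small positive values, so Proposition 4.2 applies to the given $\gamma$. Fix the corresponding $\delta$.

Choose $m>0$ small and replace $\kappa$ by $K/(c_3\sigma'(u_0+m/2))$. Then (S) holds on $[0,m]$, with $u>0$ and $Y(m/2)=y^*$. By (4), $Y'<0$. Neither $Y$ nor (S) depends on $\rho$. Take $\rho=K/c_3$, so that $\bar\gamma=\Gamma$. Then (4) and (10) give

$$\Pi'(0)<0,\qquad\Pi'(m)<0,\qquad\Pi(0)>\Pi(m/2)>\Pi(m).\tag{20}$$

Next increase $c_1$ slightly. Then $\Lambda'$ has two zeros $y_-<y_+$ close to $y^*$. Choose $\beta$, close to $\beta^*$, so that $\Lambda$ vanishes at their midpoint $y_c$. We have $\Lambda(y_-)>0>\Lambda(y_+)$. At any small fixed distance from $y^*$, $\Lambda$ is still negative on the left and positive on the right. Hence $\varphi$ has exactly three critical points, all close to $y^*$: a minimum, a maximum at $y_c$, and a minimum. Define $v_c$, close to $m/2$, by $Y(v_c)=y_c$.

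Adjust $\rho$ so that $\bar\gamma=\varphi(y_c)$. This is a small change, so (20) persists with $v_c$ in place of $m/2$. By (4), $\Pi$ now decreases, then increases strictly on an interval containing $v_c$ in its interior, then decreases. In particular there are $v_-<v_c<v_+$ with

$$\Pi(v_-)<\Pi(v_c)<\Pi(v_+).$$

Finally increase $\rho$ so little that all these strict inequalities survive, and put $q_0=\Pi(v_c)$. Now $\Pi'(v_c)<0$. Consider the six points $0$, $v_-$, a point just before $v_c$, a point just after $v_c$, $v_+$ and $m$. The signs of $\Pi-q_0$ there are $+,-,+,-,+,-$.

So $\Pi-q_0$ has five zeros, separated by four extrema. By Proposition 3.3 there is no other critical point. Hence there is no other zero, and these zeros are simple. All the conditions used are open. ∎

**Corollary 4.1.** *Consider thresholds that satisfy (S) for all $v\in[0,m]$.*

1. *The maximal number of extrema is four.*
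2. *For each $\theta\le4$, the largest constant $\gamma_0$ such that $\gamma\le\gamma_0$ always implies at most two extrema is $\Gamma(\theta)$.*
3. *The largest such constant valid for all real $\theta$ is $2+\sqrt3$.*

*Proof.* Combine Propositions 3.3 and 4.3, noting that $\gamma-c_3\rho<\gamma$. For item 3, let $\theta\to-\infty$ and use Proposition 3.2. ∎

For the standard constants, solving (8) numerically gives $\omega\approx0.92504$ and $\Gamma(3.36)\approx3.9091$. The critical gain is therefore

$$G_c=\frac{\Gamma(3.36)}{0.091}\approx42.96 .$$

**Remark 4.1.** All four extrema have the same value of $u$, the positive solution of $\kappa\sigma'(u)=\rho$. They all correspond to a single root of the quadratic equation used in [8], although two are minima and two are maxima.

## 5 Glutamate glial deficiency: relapsing hyperexcitability

The examples above alternate three times between rest and spiking as $v$ increases. We show that the glial dynamics can drive the neurons through this whole sequence.

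We use the glial compartment of [2, 8] with the values tabulated in [8], in seconds and $\mu$M. The release fluxes $F_{\rm P}$ and $F_{\rm I}$ satisfy

$$\Big(\frac d{dt}+90\Big)\Big(\frac d{dt}+33\Big)F=53.6\cdot90\cdot{\rm FR},$$

where FR is the sigm term in the first or third line of (1), respectively. The extracellular concentrations satisfy

$$
\begin{aligned}
\frac{d[{\rm Glu}]}{dt}&=F_{\rm P}-(V^{\rm EA}_{\rm glu}+0.5)\,\sigma\big(0.9([{\rm Glu}]-6)\big),\\
\frac{d[{\rm GABA}]}{dt}&=F_{\rm I}-\frac{2[{\rm GABA}]}{8+[{\rm GABA}]}-\frac{5[{\rm GABA}]}{24+[{\rm GABA}]} .
\end{aligned}
$$

The healthy reuptake is $V^{\rm EA}_{\rm glu}=4.5$. The two astrocytic concentrations obey stable linear equations driven by these variables, and do not feed back. The loop is closed by

$$v_1=m_{\rm Glui}\,\sigma\big(r_{\rm Glu}([{\rm Glu}]-v_{\rm Glu})\big),\qquad v_2=m_{\rm GABA}\,\sigma\big(0.12([{\rm GABA}]-25)\big).$$

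We take $r_{\rm Glu}=m_{\rm GABA}=h$ and $v_{\rm Glu}=\ell/h$, with $h$ small. By the *frozen system* we mean (1) with $v_2=0$ and $v_1$ held at its current value.

**Proposition 5.1.** *Take the standard constants and any $G>G_c$ sufficiently close to $G_c$. There are values of $B,b,C_1,\dots,C_4,m_{\rm Glup},m_{\rm Glui},p,\ell$ and a constant $c>0$ such that, for each tolerance $\epsilon_0>0$ and all sufficiently small $h>0$:*

1. *The healthy model has an asymptotically stable singular point.*
2. *If we start at this point and set $V^{\rm EA}_{\rm glu}=0$, there are five disjoint time intervals, each of length at least $c/h$ and the last one unbounded, with the following behavior in chronological order. During the first, third and fifth, the neural state circulates within $\epsilon_0$ of a stable limit cycle of the frozen system. During the second and fourth, it stays within $\epsilon_0$ of a singular point of the frozen system.*

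*The diameters of these cycles are bounded below, and their periods bounded above, independently of $h$ and $\epsilon_0$.*

*Proof.* Use the construction of Proposition 4.3 with $\theta=3.36$. Choose $p$ so that $q=q_0$ when $v_2=0$.

Let $\mathcal N$ be a neighborhood, given by (T2), of the loop of Proposition 4.2. We take $m$ and the later perturbations so small that (T2) applies to all the frozen systems. The loop has size $O(\delta)$, and $y^*\in(0.3,0.5)$ by Proposition 3.2. So we may assume that the firing rate of P, divided by $2e_0$, stays in $(1/4,1/2)$ on $\mathcal N$. Since $u_0\to0$ as $\delta\to0$, the corresponding ratio for I is close to $1/2$.

The steady flux is $5\cdot53.6/33\approx8.12$ times this ratio, and the release filter has a positive kernel. Hence $2<F_{\rm P}<4.1$ along any solution that starts from a steady state and whose neural component stays in $\mathcal N$.

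*The healthy state.* Choose $\ell>0$ so that $m\sigma(-\ell)$ is smaller than the first zero of $\Pi-q_0$. We have $v=m\sigma(h[{\rm Glu}]-\ell)$, so the model extends smoothly to $h=0$, where it is feedforward. The neural part then has a stable node in the interior of $\mathcal N$.

The fluxes at this node lie strictly inside the ranges of the two uptake functions, whose suprema are $5$ and $7$ and whose derivatives are positive. So the glial part also has a stable singular point. The Jacobian is block triangular, and the point persists with its stability for small $h$. This proves item 1.

*Slow drift.* Now set $V^{\rm EA}_{\rm glu}=0$. At all times $v\in[0,m]$ and $q=q_0+O(h)$, so the neural state stays in $\mathcal N$ by (T2). Therefore $1.5<d[{\rm Glu}]/dt<4.1$. It follows that $v$ increases to $m$, with $\dot v=O(h)$.

By Gronwall's inequality, on any time window of fixed length the neural state is $O(h)$-close to an orbit of a frozen system. The invariant circles $\mathcal C_v$ attract $\mathcal N$ uniformly. Hence, for any $\epsilon_1>0$ and small $h$, the state remains within $\epsilon_1$ of $\mathcal C_{v(t)}$ after a time independent of $h$.

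The five zeros of $\Pi-q_0$ cut $[0,m]$ into six intervals. In each of the last five, choose a compact subinterval of positive length that avoids the zeros. Call them $\mathcal J_1,\dots,\mathcal J_5$, with $m\in\mathcal J_5$. For some $c>0$, the variable $v$ spends a time at least $3c/h$ in each of them, and it never leaves $\mathcal J_5$.

*Spiking episodes.* On $\mathcal J_1$, $\mathcal J_3$ and $\mathcal J_5$ we have $q_0>\Pi(v)$, so $\mathcal C_v$ is a stable limit cycle. The comparison above gives the claim for these intervals. The bounds on diameters and periods follow by compactness.

*Remissions.* On $\mathcal J_2$ and $\mathcal J_4$ we have $q_0<\Pi(v)$, so $\mathcal C_v$ consists of a saddle, a node and two connections. The part of $\mathcal C_v$ at distance at least $\epsilon_0/2$ from the saddle is a compact subset of the basin of the node. The same holds for its closed $\epsilon_1$-neighborhood, uniformly in $v$, if $\epsilon_1<\epsilon_0/2$ is small enough.

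Consequently, once the state is at distance at least $\epsilon_0$ from the saddle, it reaches a prescribed small neighborhood of the node in a time bounded independently of $h$. The nodes are uniformly exponentially stable. Repeating the comparison on windows of fixed length keeps the state within $\epsilon_0$ of the node until $v$ leaves the interval.

Thus, apart from one transition of bounded duration, the state is first near the saddle and then near the node. One of these two phases lasts at least $c/h$. ∎

This response consists of a first episode of hyperexcitability, a remission, a relapse, a second remission and finally permanent spiking. It is none of the three responses described in [8].

## 6 Conclusion and Discussion

Under the assumptions of [8], the excitability threshold reverses its direction at most four times as the glutamate feedback grows, and four reversals do occur. With the standard constants, the description by one minimum and one maximum is valid for all values of the other parameters when $G\le G_c\approx42.96$. It fails for gains just above $G_c$. The value $G=40$ chosen in [8] lies about seven percent below this limit, so our upper bound also completes the proof of that description at this gain.

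Two conditions are necessary for a third reversal. The direct excitatory gain, reduced by the inhibitory term $c_3\rho$, must exceed $2+\sqrt3$. The interneurons must also fire above half of their maximal rate at the fold, for part of the feedback range.

The examples establish the mathematical limit of the classification, and we do not claim that they are physiological. With the standard constants they have $C_1\approx168$, $C_2\approx3.3$ and $C_3\approx95$. Their inhibition is slow and weak, and their oscillations and feedback range are small.

Three questions remain open here. We do not know whether four reversals can coexist with large spikes and the usual ratio $b/a=1/2$. For $\theta>4$ we have only located the optimal gain in $[2+\sqrt3,\Gamma(\theta)]$. Finally, Corollary 3.1 bounds the number of spiking windows at fixed GABA feedback. It does not bound the number of episodes when that feedback is strong or when the glutamate concentration is not monotone.
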